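# Gaussian GARCH Filtering under Hypergeometric Infinite-Variance Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a Gaussian GARCH filter estimates when the innovations follow the hypergeometric law $G_c$ of Lawford (2026), whose variance is infinite for every $c>3/2$. The answer rests on a characterisation for general innovation laws. In a GARCH$(p,q)$ model with free scale, Gaussian quasi-maximum likelihood is consistent up to scale if and only if the innovations lie in the domain of attraction of the normal law. It is strongly consistent if and only if their variance is finite. Under $G_c$, the scale estimate diverges and the scale-free parameters converge at rate $1/\log n$, with an explicit $1$-stable limit. If the ARCH coefficients are bounded instead, the filter asymptotically returns the unfiltered data. With free scale, the median/IQR hypergeometric test applied to residuals keeps its i.i.d. null limit and is consistent. Estimation is more fragile: near the Gaussian boundary, filtering is negligible exactly when $c-3/2=o(n^{-1/4})$, and for fixed $c$ close to $3/2$ it produces an upward error of exact order $(\log n)^{-2}$.

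## 1 Introduction

Financial returns are usually filtered before their distribution is studied. One fits a GARCH model by Gaussian quasi-maximum likelihood, divides by the fitted volatility, and examines the residuals. The first step is justified by assuming that the innovations have finite variance. The second step is free to contradict that assumption.

Lawford (2026) provides a sharp instance. The family

$$
G_c(z)=\frac12+z\,\frac{\Gamma(c-1/2)}{2\sqrt2\,\Gamma(c)}\,{}_1F_1\!\left(\frac12;c;-\frac{z^2}{2}\right),\qquad c\ge\frac32,
$$

equals $\Phi$ at $c=3/2$ and has tail index exactly two elsewhere. In a descriptive application, that paper fits $G_c$ to Gaussian GARCH(1,1) residuals of S&P 500 returns and obtains $\widehat c=1.563$. If the fitted law is right, the filter that produced the residuals had no conditional variance to estimate. What does it estimate, and does $\widehat c$ survive?

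The second step standardises by the median and interquartile range (IQR), so it needs volatility only up to a constant. The first main result gives the exact condition under which this much is recovered:

$$
\text{consistency up to scale}\iff x\mapsto E[z^2\mathbf 1\{|z|\le x\}]\ \text{ is slowly varying}.
$$

The right side defines the domain of attraction of the normal law (DAN), and necessity requires no regularity of the tails. Every $G_c$ satisfies the condition, whereas no law with tail index below two does. The mechanism is that profiling out the scale turns the Gaussian criterion into an average with random weights $z_t^2/\sum_u z_u^2$. Such averages obey the ergodic theorem precisely when no weight dominates.

The second main result is a limit law for the filter under $G_c$, allowing $c$ to vary with $n$. The third is an expansion of the standardised residual distribution function. Its linear term vanishes, and its quadratic term separates testing, which is unaffected by filtering, from estimation, which is not.

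The paper extends the theory of the Gaussian quasi-maximum likelihood estimator (QMLE). Berkes, Horváth and Kokoszka (2003) prove consistency with $2+\delta$ moments, and Francq and Zakoïan (2004) with finite variance. Hall and Yao (2003) and Mikosch and Straumann (2006) obtain stable limits for tail indices in $(2,4)$. The latter also treat martingale transforms of index one, but for symmetric noise, which excludes $z_t^2$. The closest work on infinite variance known to me is Arvanitis and Louka (2024), who show inconsistency for the full parameter vector. The results below determine when the inconsistency is confined to the scale.

Several ideas are borrowed. Separating scale from dynamics follows Drost and Klaassen (1997) and Fan, Qi and Xiu (2014). Self-normalised weights go back to Breiman (1965); see Mason and Zinn (2005) for independent summands, and Giné, Götze and Mason (1997) for the analogous characterisation of the $t$ statistic. That a root-$n$ GARCH filter perturbs the residual distribution only in location and scale is known from residual empirical process theory (Koul and Ling, 2006). The null result below is an instance of that principle.

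Section 2 defines the model. Section 3 studies the filter, Section 4 studies the plug-in procedures, and Section 5 concludes. Appendix A contains the proofs and Appendix B their dependencies.

## 2 The filtered hypergeometric model

### 2.1 The family

The following facts come from Lawford (2026, Sections 2 and 3). Put $\theta=c-3/2$. Then $G_c$ is the law of $N/\sqrt\Lambda$, with $N\sim\mathrm N(0,1)$ and $\Lambda\sim\mathrm{Beta}(1,\theta)$ independent, and $\Lambda=1$ when $\theta=0$. The density $g_c$ is entire, and $g_c(z)\sim\theta|z|^{-3}$ for $\theta>0$. The map $c\mapsto G_c$ is injective and extends smoothly to $c>1/2$. Its derivatives $\dot G_c$ and $\ddot G_c$ are bounded in $z$, locally uniformly in $c$, and

$$
\dot G_{3/2}(x)=\frac{x}{2\sqrt{2\pi}}\int_0^1e^{-x^2u/2}u^{-1/2}\log(1-u)\,du. \tag{1}
$$

### 2.2 Criterion and estimator

Let $q\ge1$, $p\ge0$, and

$$
y_t=\mu_0+\varepsilon_t,\qquad \varepsilon_t=\sigma_tz_t,\qquad
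\sigma_t^2=\omega_0+\sum_{i=1}^q\alpha_{0i}\varepsilon_{t-i}^2+\sum_{j=1}^p\beta_{0j}\sigma_{t-j}^2 .
$$

Reparametrise by the scale $s=\omega/(1-\sum_j\beta_j)$ and by $\vartheta=(\mu,\gamma,\beta)$, where $\gamma=\alpha/s$. With $\gamma(x)=\sum_i\gamma_ix^i$ and $\beta(x)=\sum_j\beta_jx^j$, define

$$
\sum_{j\ge1}\psi_jx^j=\frac{\gamma(x)}{1-\beta(x)},\qquad
v_t(\vartheta)=1+\sum_{j\ge1}\psi_j(y_{t-j}-\mu)^2 .
$$

Then $\sigma_t^2=s_0v_t(\vartheta_0)$. Let $\tilde v_t$ be the observable version, with the sum restricted to $j<t$. The Gaussian QMLE $(\widehat s_n,\widehat\vartheta_n)$ minimises

$$
\ell_n(s,\vartheta)=\sum_{t=1}^n\left\{\frac{(y_t-\mu)^2}{s\,\tilde v_t(\vartheta)}+\log\big(s\,\tilde v_t(\vartheta)\big)\right\}
$$

over $(0,\infty)\times\Theta$. *Consistency up to scale* means $\widehat\vartheta_n\to\vartheta_0$.

### 2.3 Assumptions

**(A1)** *(Innovations.)* The $z_t$ are i.i.d. with continuous distribution function $F_0$, and $Ez_t=0$ if $Ez_t^2<\infty$.

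**(A2)** *(Stationarity.)* $\sigma_t^2$ is the series in $z_{t-1}^2,z_{t-2}^2,\dots$, with non-negative coefficients, obtained by iterating the recursion. Moreover $E|\varepsilon_t|^{2\eta}<\infty$ for some $\eta\in(0,1)$.

**(A3)** *(Parameter space.)* $\Theta$ is a compact convex subset of $\{\gamma_i>0,\ \beta_j>0,\ \sum_j\beta_j<1\}$ with $\vartheta_0$ in its interior. The polynomials $\gamma_0(x)$ and $1-\beta_0(x)$ have no common zero.

Assumption (A2) holds when the top Lyapunov exponent is negative and $z_t$ has some fractional moment (Berkes, Horváth and Kokoszka, 2003). For GARCH(1,1), the Lyapunov condition is $E\log(\alpha_0z_t^2+\beta_0)<0$.

Write $\partial$ for differentiation in $\vartheta$, and put

$$
r_t(\vartheta)=\frac{v_t(\vartheta_0)}{v_t(\vartheta)},\qquad d_t=\partial\log v_t(\vartheta_0),\qquad \Sigma=\operatorname{Var}(d_t).
$$

The first lemma collects regularity properties of a standard kind, in a form that needs no innovation variance.

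**Lemma 2.1 (Regularity of the filter).** *Under (A1)–(A3), there is $\rho\in(0,1)$ such that $V_t=3+\sum_{j\ge1}\rho^j\varepsilon_{t-j}^2$ satisfies $EV_t^\eta<\infty$ and the following hold on $\Theta$.*

*(i) $\|\partial^k\log v_t\|\le C(\log V_t)^k$ for $k=1,2,3$.*

*(ii) $\|\partial^k(\log v_t-\log\tilde v_t)\|+\|\partial^k(1/v_t-1/\tilde v_t)\|\le\Delta_t:=C\rho^tV_1V_t^3$ for $0\le k\le3$.*

*(iii) $r_t(\vartheta)$ is almost surely constant only if $\vartheta=\vartheta_0$, and $\Sigma$ is positive definite.*

## 3 Gaussian quasi-likelihood inference

### 3.1 Consistency

Let $S_n=\sum_{t\le n}z_t^2$ and $w_{nt}=z_t^2/S_n$. Call $W_t$ *predictable* if it is a fixed measurable function of $(z_{t-1},z_{t-2},\dots)$. Such variables depend on the weights, but the next lemma shows that the dependence is negligible for every innovation law.

**Lemma 3.1 (Self-normalised ergodic theorem).** *Assume (A1), and let $W_t$ be predictable and integrable.*

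*(i) For $\epsilon\in(0,1)$, $n\ge4/\epsilon$ and $x>0$,*

$$
\Pr\Big(\sum_tw_{nt}|W_t|>x\Big)\le\epsilon+\frac{2\log(1+4/\epsilon)}{x}\,E|W_t| .
$$

*(ii) If $W_t$ is bounded, then*

$$
E\Big(\sum_tw_{nt}W_t-EW_t\Big)^2=\operatorname{Var}(W_t)\,E\sum_tw_{nt}^2+o(1).
$$

*(iii) If $F_0\in\mathrm{DAN}$, then $\sum_tw_{nt}W_t\to_pEW_t$. If this convergence holds for one bounded non-constant $W_t$, then $F_0\in\mathrm{DAN}$.*

**Theorem 3.2 (Exact conditions for consistency).** *Assume (A1)–(A3).*

*(i) $\widehat\vartheta_n\to_p\vartheta_0$ if and only if $F_0\in\mathrm{DAN}$. In that case $\widehat s_n/s_0=(S_n/n)\{1+o_p(1)\}$.*

*(ii) $\widehat\vartheta_n\to\vartheta_0$ almost surely if and only if $Ez_t^2<\infty$.*

Under $G_c$ with $c>3/2$, the filter is therefore weakly but not strongly consistent up to scale. Both $\widehat\omega_n$ and $\widehat\alpha_n$ diverge, while their ratio converges.

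### 3.2 Bounded ARCH coefficients

Implementations often impose $\sum_i\alpha_i+\sum_j\beta_j\le1$. Any restriction that bounds $\alpha$ prevents this joint divergence and changes the outcome.

**Proposition 3.3 (Collapse of the restricted filter).** *Assume (A1)–(A3) and $Ez_t^2=\infty$. Minimise $\ell_n$ instead over $\omega\ge\underline\omega>0$ and $(\mu,\alpha,\beta)\in\mathcal K$. Here $\mathcal K$ is a compact subset of $\{\alpha_i\ge0,\ \beta_j\ge0,\ \sum_j\beta_j<1\}$ containing the true value. Then $\widehat\omega_n\to_p\infty$ and, for every $\epsilon>0$,*

$$
n^{-1}\#\{t\le n:\ |\tilde v_t(\widehat\vartheta_n)-1|>\epsilon\}\to_p0 .
$$

The fitted volatility is thus asymptotically constant on all but a vanishing fraction of dates. From now on, the scale is free unless stated otherwise.

### 3.3 Asymptotics under hypergeometric innovations

A single triangular array covers the null, local alternatives and fixed alternatives.

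**(H)** *(Hypergeometric array.)* The GARCH coefficients are fixed, (A3) holds, and (A2) holds when $F_0=G_{\bar c}$, for some $\bar c>3/2$. At sample size $n$, $F_0=G_{c_n}$, where $c_n=3/2+\theta_n\in[3/2,\bar c]$ and $c_n\to c$.

Moments of $d_t$ and $\sigma_t$ refer to the limit $c$. Let $\iota$ be the unit vector of the $\mu$ coordinate, and set

$$
\delta_n=\frac{n^{-1/2}+\theta_n}{1+\theta_n\log n},\qquad
J_n=\Sigma+\frac{2E\sigma_t^{-2}}{1+\theta_n\log n}\,\iota\iota' .
$$

Note that $\delta_n$ lies between $n^{-1/2}$ and $1/\log n$.

**Theorem 3.4 (Limit law of the filter).** *Under (H),*

$$
\widehat s_n/s_0=(1+\theta_n\log n)\{1+o_p(1)\},\qquad \widehat\vartheta_n-\vartheta_0=O_p(\delta_n).
$$

*If $\sqrt n\,\theta_n\to\infty$, then $\delta_n^{-1}J_n(\widehat\vartheta_n-\vartheta_0)\Rightarrow\xi$, where, with $D=d_t-Ed_t$,*

$$
\log Ee^{ih'\xi}=-\frac\pi2E|h'D|-iE\big[h'D\log|h'D|\big]. \tag{2}
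$$

*In particular, for fixed $c>3/2$,*

$$
(\log n)(\widehat\vartheta_n-\vartheta_0)\Rightarrow\Sigma^{-1}\xi .
$$

**Remark 3.5 (Exactness of the rate).** The characteristic function in (2) is integrable, so $\xi$ has a density. The logarithmic rate is therefore exact in every coordinate, including the mean $\mu$.

## 4 Plug-in procedures on residuals

### 4.1 Standardisation and statistics

Let $a=\Phi^{-1}(3/4)$. For a distribution function $F$, let $F^R$ be its version centred at the median and scaled by $\mathrm{IQR}/(2a)$. In particular,

$$
G_c^R(x)=G_c(\lambda_cx),\qquad \lambda_c=\zeta_c/a,\qquad \zeta_c=G_c^{-1}(3/4).
$$

Let $\widehat F_n$ be the empirical distribution function of the residuals $(y_t-\widehat\mu_n)/\{\widehat s_n\tilde v_t(\widehat\vartheta_n)\}^{1/2}$, standardised in this way. Following Lawford (2026), put

$$
Q_F(b)=\int(F-G_b)^2\,d\nu,\qquad b\in[3/2,c_U],\qquad d\nu\propto[\Phi(1-\Phi)]^{-1/2}d\Phi .
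$$

The estimator $\widehat c_n$ minimises $Q_{\widehat F_n}$. The statistic $\widetilde T_n$ is $n\{Q_{\widehat F_n}(3/2)-Q_{\widehat F_n}(\widehat c_n)\}$ multiplied by that paper's median/IQR constant. Let $F_n^o$, $c_n^o$ and $\widetilde T_n^o$ be the oracle versions computed from $z_1,\dots,z_n$. Under the null, $\widetilde T_n^o$ converges to the equal mixture of zero and $\chi_1^2$ (Lawford, 2026, Section 4).

**Corollary 4.1 (Residual distribution).** *Under (A1)–(A3), if $F_0\in\mathrm{DAN}$ is strictly increasing, then $\|\widehat F_n-F_0^R\|_\infty\to_p0$. For the restricted filter of Proposition 3.3 and $F_0=G_c$ with $c>3/2$, the limit is instead the standardised marginal distribution of $y_t$.*

### 4.2 Asymptotic theory

Put $\kappa_c=g_c'(\zeta_c)/\{\zeta_cg_c(\zeta_c)\}$. With $h_1=\iota'h$, define the quadratic form in $h$

$$
\begin{aligned}
B_c(y;h)={}&\tfrac12\operatorname{Var}(h_1/\sigma_t)\,\{g_c'(y)-\kappa_cyg_c(y)\}
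+\tfrac12\operatorname{Cov}(h_1/\sigma_t,\,h'd_t)\,yg_c'(y)\\
&+\tfrac18\,h'\Sigma h\,\{y^2g_c'(y)-\kappa_c\zeta_c^2\,yg_c(y)\}.
\end{aligned}
$$

**Theorem 4.2 (Residual expansion).** *Under (H),*

$$
\sup_x\big|\widehat F_n(x)-F_n^o(x)-B_c(\lambda_cx;\widehat\vartheta_n-\vartheta_0)\big|=o_p(n^{-1/2}+\delta_n^2).
$$

*For fixed $c>3/2$, $(\log n)^2\|\widehat F_n-G_c^R\|_\infty$ converges in law to $\|B_c(\cdot\,;\Sigma^{-1}\xi)\|_\infty$, which is almost surely positive.*

Directed consistency in Lawford (2026) assumes a positive population fit improvement. The next lemma verifies this for every non-Gaussian normal scale mixture.

**Lemma 4.3 (Direction of scale mixtures).** *Let $F(x)=E\Phi(x\sqrt Y)$, where $Y>0$ and $F(a)=3/4$. Then $Q_F'(3/2)<0$ unless $Y=1$ almost surely. Moreover $Q_F'(3/2)\le-C^{-1}\Pr(Y\le1/4)$, with $C$ independent of $Y$.*

**Theorem 4.4 (Testing after filtering).** *Under (H), $\widetilde T_n-\widetilde T_n^o\to_p0$ if $\theta_n=O(n^{-1/2})$, and $\widetilde T_n\to_p\infty$ if $\sqrt n\,\theta_n\to\infty$. Under (A1)–(A3), $\widetilde T_n\to_p\infty$ for every fixed non-Gaussian normal scale mixture in DAN.*

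The additional kernel correction anticipated in the conclusion of Lawford (2026) is therefore zero for this model and standardisation.

For estimation, suppose that $Q_{G_c^R}$ has a unique minimiser $c^\star<c_U$, with curvature $H=Q_{G_c^R}''(c^\star)>0$. Call such a $c$ *regular*; these are the source paper's identification conditions. The plug-in target $c^\star$ need not equal $c$. Put

$$
\mathcal B_c(h)=\frac2H\int B_c(\lambda_cx;h)\,\dot G_{c^\star}(x)\,d\nu(x).
$$

**Theorem 4.5 (Estimation after filtering).** *Assume (H).*

*(i) There is $c_1>3/2$ such that every $c\in[3/2,c_1)$ is regular and has $\mathcal B_c$ positive definite.*

*(ii) Let $c=3/2$ and $n^{1/4}\theta_n\to\tau\in[0,\infty]$. If $\tau=0$, then $\sqrt n(\widehat c_n-c_n^o)\to_p0$. If $\tau=\infty$, then $\sqrt n(\widehat c_n-c_n^o)\to_p+\infty$. Otherwise, with $J=\Sigma+2E\sigma_t^{-2}\iota\iota'$,*

$$
\sqrt n(\widehat c_n-c_n^o)\Rightarrow\tau^2\,\mathcal B_{3/2}(J^{-1}\xi).
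$$

*(iii) For fixed regular $c>3/2$,*

$$
(\log n)^2(\widehat c_n-c^\star)\Rightarrow\mathcal B_c(\Sigma^{-1}\xi).
$$

**Remark 4.6 (Confidence intervals).** For fixed $c\in(3/2,c_1)$, the last limit is almost surely positive. Thus $\Pr(\widehat c_n>c^\star)\to1$, and every interval $\widehat c_n\pm O_p(n^{-1/2})$ has coverage tending to zero. The expansion in Theorem 4.2 uses only the rate of the first step, so any first step with error $o_p(n^{-1/4})$ restores the oracle expansion. Candidates include the estimators of Peng and Yao (2003) and Hill (2015).

## 5 Conclusion

Gaussian GARCH filtering remains consistent up to scale beyond finite variance, exactly as far as the domain of attraction of the normal law extends. The hypergeometric family lies at the edge of that domain. Provided the scale is free, the plug-in test is valid on residuals, but root-$n$ inference on the shape parameter is not.

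The results are asymptotic, and no finite-sample evidence is reported. Logarithmic approximations should not be read as numerical predictions at ordinary sample sizes. I have not identified the limit of the filter outside DAN, and the sign of the error in $\widehat c_n$ is proved only near the Gaussian boundary.

## Appendix A. Proofs

Sums over $t$ run from $1$ to $n$. The letter $C$ denotes positive constants, and $\mathcal F_t$ is the innovation filtration.

**Proof of Lemma 2.1.** Choose $x_0>1$ with $\sup_\Theta\beta(x_0)<1$, and let $\rho=x_0^{-1/2}$. Then $\psi_j\le C\rho^{2j}$, and $EV_t^\eta<\infty$ by subadditivity.

Each $\psi_j$ is a polynomial in $(\gamma,\beta)$ of degree at most $j$ with non-negative coefficients, and these parameters are bounded away from zero. Hence

$$
\big\|\partial^k\{\psi_j(y_{t-j}-\mu)^2\}\big\|\le Cj^k\psi_j\{1+(y_{t-j}-\mu)^2\}.
$$

Split the sum over $j$ at $j_0=2\log V_t/|\log\rho|$. The first part is at most $Cj_0^kv_t$, and the second is at most $C\rho^{j_0/2}V_t=C$. This proves (i).

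The same bound gives $\|\partial^k(v_t-\tilde v_t)\|\le C\rho^tV_1$, and shows that the derivatives of $v_t$ and $\tilde v_t$ are at most $CV_t$. Since $v_t,\tilde v_t\ge1$, the mean value theorem gives (ii).

For (iii), note that $\varepsilon_{t-j}$ has a non-atomic law given $\mathcal F_{t-j-1}$. Suppose that $v_t(\vartheta_0)=kv_t(\vartheta)$. Comparing the coefficients of $y_{t-1}^2$ and $y_{t-1}$ gives $\mu=\mu_0$, so

$$
1-k+\sum_j\{\psi_j(\vartheta_0)-k\psi_j(\vartheta)\}\varepsilon_{t-j}^2=0 .
$$

Conditioning at the first non-zero coefficient shows that all coefficients vanish and $k=1$. Coprimality gives $\vartheta=\vartheta_0$.

If $h'd_t$ equals a constant $k$, apply the same argument to $h'\partial v_t=kv_t$. It gives $h_1=0$, $k=0$ and $h'\partial\psi_j=0$ for all $j$. Thus $h_\gamma(x)\{1-\beta_0(x)\}+\gamma_0(x)h_\beta(x)=0$, where $h_\gamma$ and $h_\beta$ are the polynomials formed from the components of $h$. So $1-\beta_0$, which has degree $p$, divides $h_\beta$. The latter has degree at most $p$ and vanishes at zero. Hence $h=0$. ∎

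**Proof of Lemma 3.1.** (i) Let $k=\lceil\epsilon n/4\rceil$. By exchangeability and Markov's inequality,

$$
\Pr(S_{n+k}>2S_n)\le2k/(n+k)\le\epsilon .
$$

Off this event, $w_{nt}\le2z_t^2/\sum_{u=t}^{n+k}z_u^2$. This bound is independent of $W_t$ and has mean $2/(n+k-t+1)$. The means sum to at most $2\log(1+n/k)$. Markov's inequality completes the proof.

(ii) Centre $W_t$, and suppose first that it depends on $m$ lags. Take $t=u$ or $|t-u|>m$. Let $I\subset\{1,\dots,n\}$ be the union of the two lag windows; it contains neither $t$ nor $u$. Put

$$
w_I=\sum_{i\in I}w_{ni},\qquad w_j'=z_j^2\Big/\sum_{i\le n,\ i\notin I}z_i^2\quad(j\notin I).
$$

The $w_j'$ are independent of $(W_t,W_u)$, and $0\le w_t'w_u'-w_{nt}w_{nu}\le2w_t'w_u'w_I$. Permuting the indices outside $I$ leaves $w_I$ unchanged, and $Ew_I\le2m/n$. The last bound therefore has mean $O(n^{-3})$ if $t\ne u$, and $O(n^{-2})$ if $t=u$.

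When $|t-u|>m$, we have $EW_tW_u=0$. The remaining $O(n)$ pairs satisfy $Ew_{nt}w_{nu}\le1/\{n(n-1)\}$. Summing proves (ii) with error $O(1/n)$.

For general bounded $W_t$, approximate it in $L^1$ by $E[W_t\mid z_{t-1},\dots,z_{t-m}]$. By (i) and boundedness, the weighted approximation error tends to zero in $L^2$ as $m\to\infty$, uniformly in large $n$.

(iii) O'Brien (1980) proves that $\max_tw_{nt}\to_p0$ if and only if $E[z_t^2\mathbf 1\{|z_t|\le x\}]$ is slowly varying. Since $\max_tw_{nt}^2\le\sum_tw_{nt}^2\le\max_tw_{nt}$, part (ii) gives both claims for bounded $W_t$. Truncation and (i) extend the first claim to integrable $W_t$. ∎

**Proof of Theorem 3.2.** *Step 1: the profile criterion.* Put

$$
u_t=\frac{\mu-\mu_0}{\sigma_t},\qquad e_t=(z_t-u_t)r_t^{1/2},\qquad A_n=\sum_te_t^2,\qquad
L_n=\log\frac{A_n}{S_n}-\frac1n\sum_t\log r_t .
$$

A tilde indicates that the denominator of $r_t$ is replaced by $\tilde v_t(\vartheta)$. Then $\widehat\vartheta_n$ minimises $\tilde L_n$, and $\widehat s_n=s_0\tilde A_n(\widehat\vartheta_n)/n$. Also $\tilde A_n\ge A_n$, $u_t$ is bounded, and $n=O(S_n)$ almost surely.

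By Lemma 2.1(ii), adding tildes changes $A_n$, $\sum_t\log r_t$ and their first three derivatives by at most

$$
R=C\sum_{t=1}^\infty\Delta_t(1+\varepsilon_t^2).
$$

This is finite almost surely, since it has a moment of order $\eta/5$. In particular, $\tilde L_n(\vartheta_0)\to0$.

Lemma 2.1(i) gives

$$
|\log r_t(\vartheta)|\le C\|\vartheta-\vartheta_0\|\log V_t. \tag{3}
$$

Hence, on a small enough ball $\mathcal N$ around $\vartheta_0$, the square-integrable variable $K_t=CV_t^{\eta/2}$ bounds $r_t^{\pm1}$ and satisfies $\|\partial^ke_t^2\|\le(1+z_t^2)K_t$ for $k\le3$. Lemma 3.1(i) gives $\sup_{\mathcal N}\|\partial^k\tilde A_n\|=O_p(S_n)$. Consequently, uniformly on any ball shrinking to $\vartheta_0$,

$$
\tilde A_n/S_n\to_p1,\qquad \partial^k\tilde L_n=O_p(1)\quad(k=1,2,3). \tag{4}
$$

Finally, with $\bar d_n=n^{-1}\sum_td_t$,

$$
\partial\tilde L_n(\vartheta_0)=-\frac1{S_n}\Big\{\sum_tz_t^2(d_t-\bar d_n)+2\iota\sum_t\frac{z_t}{\sigma_t}\Big\}+O_p(n^{-1}). \tag{5}
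$$

*Step 2: sufficiency.* Fix $\vartheta_1\ne\vartheta_0$. By Lemma 2.1(iii) and Jensen's inequality, $\log Er_t(\vartheta_1)>E\log r_t(\vartheta_1)$. By (3) and monotone convergence, there are a ball $\mathcal U$ around $\vartheta_1$ and $M<\infty$ such that

$$
\log EW_t>E\sup_{\mathcal U}\log r_t,\qquad W_t=\min\Big(M,\inf_{\mathcal U}r_t\Big).
$$

On $\mathcal U$,

$$
\tilde A_n\ge\sum_tz_t^2W_t-C\Big|\sum_tz_tW_t/\sigma_t\Big|.
$$

The last sum is $o(S_n)$ almost surely. With finite variance, this follows from the ergodic theorem and $Ez_t=0$. With infinite variance, it follows from the bound $C\sqrt{nS_n}$ and $n/S_n\to0$.

If $F_0\in\mathrm{DAN}$, Lemma 3.1(iii) now gives

$$
\inf_{\mathcal U}\tilde L_n\ge\log EW_t-E\sup_{\mathcal U}\log r_t+o_p(1).
$$

Finitely many such balls cover the complement of any open neighbourhood of $\vartheta_0$. This proves consistency, and (4) gives the claim about $\widehat s_n$. With finite variance, the ergodic theorem makes every step almost sure.

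*Step 3: necessity in (i).* Suppose that $\widehat\vartheta_n\to_p\vartheta_0$. The first-order condition and (4) imply $\partial\tilde L_n(\vartheta_0)\to_p0$. Multiply (5) by $(0,\gamma_0,0)$. Since $v_t-1$ is linear in $\gamma$, this turns $d_t$ into $1-1/v_t(\vartheta_0)$. Therefore

$$
\sum_tw_{nt}/v_t(\vartheta_0)\to_pE[1/v_t(\vartheta_0)].
$$

The variable $1/v_t(\vartheta_0)$ is bounded and non-constant, so $F_0\in\mathrm{DAN}$ by Lemma 3.1(iii).

*Step 4: necessity in (ii).* Let $Ez_t^2=\infty$. Choose $\vartheta_1=(\mu_0,k\gamma_0,\beta_0)\in\Theta$ with $k\ne1$. Then $r_t^1=r_t(\vartheta_1)$ is non-constant and bounded by some $C_1$. For suitable $M,\epsilon>0$, the event

$$
\mathcal E_t=\{V_t\le M,\ \ \log(r_t^1+\epsilon)\le E\log r_t^1-\epsilon\}\in\mathcal F_{t-1}
$$

has positive probability. It therefore occurs with positive limiting frequency.

For i.i.d. non-negative variables with infinite mean, the ratio of the $t$th term to the sum of its predecessors has infinite upper limit almost surely (Kesten, 1971). So $\mathcal E_t'=\{\epsilon z_t^2>C_1S_{t-1}\}$ occurs infinitely often. By Lévy's conditional Borel–Cantelli lemma, $\sum_{t\ge1}\Pr(\mathcal E_t'\mid\mathcal F_{t-1})=\infty$. These terms are non-increasing, so summation by parts shows that the series still diverges when restricted to dates at which $\mathcal E_t$ occurs. By the same lemma, $\mathcal E_n\cap\mathcal E_n'$ occurs infinitely often.

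Along these $n$, we have $z_n^2\to\infty$ and $A_n(\vartheta_1)\le z_n^2(r_n^1+\epsilon)$. Hence

$$
\tilde L_n(\vartheta_1)\le\log w_{nn}-\epsilon+o(1).
$$

For any $\vartheta_n\to\vartheta_0$, however, (3) and $V_n\le M$ give $\tilde A_n(\vartheta_n)\ge e_n^2=z_n^2\{1+o(1)\}$, while $n^{-1}\sum_t\log\tilde r_t(\vartheta_n)\to0$. Thus $\tilde L_n(\vartheta_n)\ge\log w_{nn}+o(1)$. With probability one, $\widehat\vartheta_n$ does not converge to $\vartheta_0$. ∎

**Proof of Proposition 3.3.** Increase $\rho$ if necessary so that $s\le s\tilde v_t\le s+CV_t$ on $\mathcal K$. Also $s\asymp\omega$ there.

At $(\mu_0,\alpha_0,\beta_0)$ with a fixed large $s$,

$$
\frac{\ell_n}{S_n}\le\sum_tw_{nt}\frac{\sigma_t^2}{\sigma_t^2+s-s_0}+O_p\Big(\frac n{S_n}\Big).
$$

The mean of the fraction tends to zero as $s\to\infty$, and $n/S_n\to0$. By Lemma 3.1(i), $\min\ell_n/S_n\le o_p(1)$.

On $\{s\le M\}$, the inequality $(y_t-\mu)^2\ge s_0z_t^2/2-C$ gives, uniformly,

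$$
\ell_n/S_n\ge C_M^{-1}\sum_tw_{nt}/V_t-C_Mn/S_n .
$$

Lemma 3.1(i), applied to $\mathbf 1\{V_t>K\}$ with $K$ large, shows that this sum is bounded away from zero in probability. Hence $\widehat s_n\to_p\infty$. The last claim follows from $1\le\tilde v_t(\widehat\vartheta_n)\le1+CV_t/\widehat s_n$. ∎

**Proof of Theorem 3.4.** *Step 1: uniform tails.* For $\theta>0$, the mixture representation gives $\Pr(z^2\le x)=E(1-N^2/x)_+^\theta$. For $0\le u<1$ and bounded $\theta$,

$$
|1-(1-u)^\theta-\theta u|\le C\theta u|\log(1-u)| .
$$

Integrating gives, uniformly in $x\ge1$ and $c\le\bar c$,

$$
\Pr(z^2>x)=\Pr(N^2>x)+\theta x^{-1}\{1+O(x^{-1})\}. \tag{6}
$$

For $x\le1$, the two probabilities differ by $O(\theta)$. Put $b_n=\sqrt n+n\theta_n$ and $m_n=E[z^2\mathbf 1\{z^2\le b_n\}]$. Then

$$
m_n=1+\theta_n\log b_n+O(\theta_n)+o(1)\sim1+\theta_n\log n ,
$$

because $\log b_n\sim\log n$ along any subsequence on which $\theta_n\log n$ is bounded away from zero. Thus $b_n/(nm_n)\sim\delta_n$ and $nm_n=O(b_n^2)$.

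*Step 2: laws of large numbers.* Couple the array by

$$
z_t=N_t\big\{1-(U_t')^{1/\theta_n}\big\}^{-1/2},
$$

with independent normal $N_t$ and uniform $U_t'$, and $z_t=N_t$ if $\theta_n=0$. Let these variables generate $\mathcal F_t$. By (A2), $|z_t|$ and $\sigma_t$ are increasing and continuous in $c_n$. We may therefore use the envelopes $V_t$, $K_t$, $\Delta_t$ and $R$ belonging to $\bar c$. By dominated convergence, each predictable variable $W_{nt}$ used below or in Steps 1–2 of the proof of Theorem 3.2 converges in $L^2$ to its version $W_t$ at $c$.

For such variables,

$$
\frac1n\sum_tW_{nt}\to_pEW_t,\qquad
\sum_t(z_t^2-m_n)W_{nt}=O_p(b_n),\qquad
\sum_tz_tW_{nt}=O_p(\sqrt{nm_n}). \tag{7}
$$

The first statement is the ergodic theorem plus $L^1$ convergence. For the others, truncate at $z_t^2\le Kb_n$, with $K\ge1$. By (6),

$$
n\Pr(z^2>Kb_n)\le\frac CK,\qquad
nE[z^4\mathbf 1\{z^2\le Kb_n\}]\le CKb_n^2,\qquad
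nE[z^2\mathbf 1\{b_n<z^2\le Kb_n\}]\le CKb_n .
$$

Martingale variance bounds, and the symmetry of $z_t$ for the third statement, give (7).

It follows that $S_n/(nm_n)\to_p1$, $\sum_tw_{nt}W_{nt}\to_pEW_t$ and $\sum_tz_tW_{nt}=o_p(S_n)$. Steps 1–2 of the proof of Theorem 3.2 therefore apply. They give consistency, (4), (5), and the claim about $\widehat s_n$.

*Step 3: expansion.* At $\vartheta_0$,

$$
\partial^2e_t^2=z_t^2(d_td_t'-\partial^2\log v_t)+\frac{2z_t}{\sigma_t}(\iota d_t'+d_t\iota')+\frac{2\iota\iota'}{\sigma_t^2}.
$$

So (7) gives $\partial^2\tilde L_n(\vartheta_0)=J_n+o_p(1)$. Since $\sum_t(d_t-\bar d_n)=0$, the braces in (5) equal

$$
\sum_t(z_t^2-m_n)D_{nt}+2\iota\sum_tz_t/\sigma_t+o_p(b_n)=O_p(b_n),
$$

where $D_{nt}$ is $d_t$ minus its limiting mean. The first-order condition and (4) give $\widehat\vartheta_n-\vartheta_0=O_p(\delta_n)$. If $\sqrt n\theta_n\to\infty$, then $nm_n=o(b_n^2)$, and

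$$
\delta_n^{-1}J_n(\widehat\vartheta_n-\vartheta_0)=b_n^{-1}\sum_t(z_t^2-m_n)D_{nt}+o_p(1).
$$

*Step 4: the stable limit.* Let $\sqrt n\theta_n\to\infty$. Put $X=z^2/b_n$ and $\varphi_n(u)=Ee^{iu(X-m_n/b_n)}$. By (6),

$$
n\Pr(X>x)\to1/x,\qquad \limsup_n nE[X^2\mathbf 1\{X\le\epsilon\}]\le C\epsilon,\qquad n(m_n/b_n)^2\to0 .
$$

Hence $n|\varphi_n(u)-1|\le C(1+u^2)$ and, locally uniformly in $u$,

$$
n\{\varphi_n(u)-1\}\to\Psi(u)=\int_0^\infty\big(e^{iux}-1-iux\mathbf 1\{x\le1\}\big)\frac{dx}{x^2}
=-\frac\pi2|u|-iu\log|u|+iC'u ,
$$

for a real constant $C'$. The variables $\|D_{nt}\|^2$ are uniformly integrable. Therefore $\max_t|\varphi_n(h'D_{nt})-1|\to_p0$ and

$$
\prod_t\varphi_n(h'D_{nt})\to_p\exp E\Psi(h'D).
$$

The left side is the product of the conditional characteristic functions of the summands. If such a product converges in probability to a non-zero constant, the characteristic function of the sum has the same limit (Jakubowski, 1986). Since $ED=0$, this proves (2). ∎

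**Proof of Corollary 4.1.** Suppose that $x_t$ is stationary and ergodic with a continuous, strictly increasing distribution function. Suppose also that, for every $\epsilon>0$, the fraction of dates with $|\widehat x_t-x_t|>\epsilon$ tends to zero in probability. Then the empirical distribution function of the $\widehat x_t$ converges uniformly, its quartiles converge, and so its standardised version converges uniformly.

For the first claim, take $x_t=z_t$ and $\widehat x_t=\tilde e_t(\widehat\vartheta_n)$, using (3) and Lemma 2.1(ii). For the second, take $x_t=y_t$ and $\widehat x_t=\widehat\mu_n+(y_t-\widehat\mu_n)\tilde v_t^{-1/2}$, using Proposition 3.3. In each case $\widehat x_t$ is an increasing affine transformation of the residual. ∎

**Proof of Theorem 4.2.** Write $G=G_{c_n}$, $g=G'$, $\epsilon_n=n^{-1/2}+\delta_n^2$ and $\widehat h=\widehat\vartheta_n-\vartheta_0$. The mixture representation shows that the functions $y^jG^{(k)}(y)$, for $0\le j\le k$ and $1\le k\le3$, are uniformly bounded. They converge uniformly to their versions at $c$, which vanish at infinity. Unimodality and (6) also give $(1+y^2)g(y)\le C$.

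*Step 1: the stochastic part.* Put $l_t=-\frac12\log r_t$, $\pi_t(x,\vartheta)=G(u_t+xe^{l_t})$ and $U_t=G(z_t)$. Then $\tilde e_t\le x$ if and only if $U_t\le\tilde\pi_t$, where $|\tilde\pi_t-\pi_t|\le C\Delta_t$. On $\mathcal N$, the function $\pi_t$ is $CK_t$-Lipschitz in $(\arctan x,\vartheta)$, and $\pi_t(x,\vartheta_0)=G(x)$.

Cover $[-\pi/2,\pi/2]\times\{\|\vartheta-\vartheta_0\|\le M\delta_n\}$ by polynomially many cells of diameter $1/n$. On each cell, bracket $\tilde\pi_t$ and $G(x)$ by $\mathcal F_{t-1}$-measurable variables in $[0,1]$, with widths at most $C(K_t/n+\Delta_t)$. Up to $O_p(1)$, the sum

$$
\sum_t\big[\mathbf 1\{U_t\le\tilde\pi_t\}-\mathbf 1\{U_t\le G(x)\}-\pi_t+G(x)\big]
$$

then lies between two martingales per cell. Their increments are bounded by $2$. Their predictable variations are all at most $C\sum_t(\delta_nK_t+\Delta_t)=O_p(n\delta_n)$.

Freedman's (1975) inequality bounds the probability that such a martingale exceeds $x$, with predictable variation at most $v$, by $\exp\{-x^2/(2v+4x/3)\}$. A union bound shows that the displayed sum is uniformly $O_p(\sqrt{n\delta_n\log n})$. This is $o_p(n\epsilon_n)$, as is seen by separating $\delta_n\le n^{-1/8}$ from $\delta_n>n^{-1/8}$.

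Let $\mathbb U_n$ be the uniform empirical process of the $U_t$. The empirical distribution function of $\tilde e_t(\widehat\vartheta_n)$ is therefore, uniformly in $x$,

$$
n^{-1}\sum_t\pi_t(x,\widehat\vartheta_n)+n^{-1/2}\mathbb U_n(G(x))+o_p(\epsilon_n).
$$

*Step 2: the drift.* Let $\bar u$ and $\bar l$ be the sample means of $u_t$ and $l_t$ at $\widehat\vartheta_n$. Both are $O_p(\delta_n)$. Replace $\tilde e_t$ by $\bar u+e^{\bar l}\tilde e_t$, which leaves $\widehat F_n$ unchanged. By equicontinuity of $\mathbb U_n$, the stochastic term changes by $o_p(n^{-1/2})$. The drift becomes

$$
n^{-1}\sum_tG\big(u_t+(x-\bar u)e^{l_t-\bar l}\big).
$$

Expand in $(u_t-\bar u,\,l_t-\bar l)$. The linear term sums to zero exactly, and the cubic remainder is uniformly $O_p(\delta_n^3)$. By Lemma 2.1(i), $l_t=\frac12\widehat h'd_t+O(\|\widehat h\|^2\log^2V_t)$. By (7), the drift is $G(x)+B^0(x;\widehat h)+o_p(\delta_n^2)$, where

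$$
B^0(x;h)=\tfrac12\operatorname{Var}(h_1/\sigma_t)\,g_c'(x)+\tfrac12\operatorname{Cov}(h_1/\sigma_t,h'd_t)\,xg_c'(x)+\tfrac18h'\Sigma h\,\{xg_c(x)+x^2g_c'(x)\}.
$$

*Step 3: standardisation.* Suppose that $F=G+\epsilon_nk_n+o_p(\epsilon_n)$ uniformly, where $k_n$ is bounded in probability and asymptotically equicontinuous as a function of $G(x)$. Each quartile $\zeta$ of $G$, including the median, then moves by $-\epsilon_nk_n(\zeta)/g(\zeta)+o_p(\epsilon_n)$. Substitution gives

$$
F^R(x)=G^R(x)+\epsilon_n(\Pi k_n)(\lambda_cx)+o_p(\epsilon_n),
$$

$$
(\Pi k)(y)=k(y)-g_c(y)\left\{\frac{k(0)}{g_c(0)}+y\,\frac{k(\zeta_c)-k(-\zeta_c)}{2\zeta_cg_c(\zeta_c)}\right\}.
$$

Apply this to the residuals and to the innovations, and subtract. The terms in $\mathbb U_n$ cancel, and $\Pi B^0=B_c$. This proves the expansion. Similarly,

$$
\|F_n^o-G_{c_n}^R\|_\infty=O_p(n^{-1/2}). \tag{8}
$$

*Step 4: fixed $c$.* The convergence follows from (8) and Theorem 3.4. Suppose that $B_c(\cdot\,;h)\equiv0$ for some $h\ne0$. Its odd part gives $(k_1+k_2y^2)g_c'=k_3yg_c$, with $k_1\ge0$ and $k_2>0$. The tail of $g_c$ then forces $g_c\propto(k_1+k_2y^2)^{-3/2}$, which is not entire. Since $\xi\ne0$ almost surely, the limit is positive. ∎

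**Proof of Lemma 4.3.** By (1), for $x>0$,

$$
-\dot G_{3/2}(x)\,d\nu(x)=xe^{-x^2}M(x)\,dx, \tag{9}
$$

where $M$ is positive and increasing. Indeed, $M(x)$ is a constant times $[\Phi(1-\Phi)]^{-1/2}$ times a positive mixture of the functions $e^{(1-u)x^2/2}$, $0<u<1$.

Let $k=F-\Phi$, and suppose that $Y$ is not identically one. The function

$$
k'(x)/\phi(x)=E\big[\sqrt Ye^{(1-Y)x^2/2}\big]-1
$$

is strictly convex in $x^2$. Since $k(0)=k(a)=k(\infty)=0$, Rolle's theorem shows that $k'$ has signs $+,-,+$ on $(0,\infty)$. Thus $k>0$ on $(0,a)$ and $k<0$ on $(a,\infty)$. Using symmetry, (9) and integration by parts,

$$
-Q_F'(3/2)=-4\int_0^\infty k\,xe^{-x^2}M\,dx\ \ge\ -4M(a)\int_0^\infty k\,xe^{-x^2}dx
=M(a)\left\{3^{-1/2}-E\sqrt{\tfrac{Y}{Y+2}}\right\}.
$$

Because $F(a)=3/4$, the braces equal $Ef(Y)$, where

$$
f(y)=3^{-1/2}-\sqrt{\frac y{y+2}}+\frac{2\cdot3^{-3/2}}{a\phi(a)}\Big\{\Phi(a\sqrt y)-\frac34\Big\}.
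$$

The derivative $f'(y)$ has the sign of $3\log\{(y+2)/3\}-a^2(y-1)$. This expression is concave and vanishes at $y=1$, with slope $1-a^2>0$. So $f$ decreases to $f(1)=0$, then increases, and finally decreases to

$$
f(\infty)=3^{-1/2}-1+\frac{3^{-3/2}}{2a\phi(a)} .
$$

Since $a\phi(a)=0.2143\ldots<0.22$, this limit exceeds $0.01$. Hence $f>0$ except at $1$, and $f\ge f(1/4)$ on $(0,1/4]$. Both claims follow. ∎

**Proof of Theorem 4.4.** If $\theta_n=O(n^{-1/2})$, Theorem 4.2 gives $\|\widehat F_n-F_n^o\|_\infty=o_p(n^{-1/2})$. By (8) and the boundedness of $\dot G_c$, both functions equal $\Phi+O_p(n^{-1/2})$. The quantities $Q_F(3/2)^{1/2}$ and $(\min Q_F)^{1/2}$ are distances in $L^2(\nu)$, so they are Lipschitz in $F$. Therefore $\widetilde T_n-\widetilde T_n^o\to_p0$.

Now let $\sqrt n\theta_n\to\infty$. Apply Lemma 4.3 with $Y=\lambda_{c_n}^2\Lambda$, for which $\Pr(Y\le1/4)\ge\theta_n/C$. Since $n^{-1/2}+\delta_n^2=o(\theta_n)$, with probability tending to one,

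$$
\max\big\{Q_{\widehat F_n}'(3/2),\ Q_{F_n^o}'(3/2)\big\}\le-\theta_n/C. \tag{10}
$$

Second derivatives are uniformly bounded, so $\widetilde T_n\ge n\theta_n^2/C$ on this event. For a fixed scale mixture, Corollary 4.1 and Lemma 4.3 give a negative limiting derivative at $3/2$, and the same argument applies. ∎

**Proof of Theorem 4.5.** (i) The map $F\mapsto Q_F$ is Lipschitz from the uniform norm into $C^2[3/2,c_U]$. The criterion $Q_\Phi$ has the unique minimiser $3/2$, with positive curvature. Hence all $c$ close to $3/2$ are regular.

At $c=3/2$, we have $\zeta_c=a$ and $\kappa_c=-1$. The first term of $B_c$ vanishes, and the second is even in $y$, so it is orthogonal to $\dot G_{3/2}$. By (9),

$$
\mathcal B_{3/2}(h)=k_0\,h'\Sigma h,\qquad
k_0=\frac1{2H}\int_0^\infty x^2(x^2-a^2)\phi(x)e^{-x^2}M(x)\,dx .
$$

Replacing $M(x)$ by $M(a)$ can only decrease this integral. The result is positive, because $\int_0^\infty x^4e^{-3x^2/2}dx=\int_0^\infty x^2e^{-3x^2/2}dx$ and $a<1$. Thus $\mathcal B_{3/2}$ is positive definite. By the coupling in the proof of Theorem 3.4, the coefficients of $\mathcal B_c$ are continuous at $c=3/2$. This proves (i).

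(ii) and (iii). For regular $c$, both $\widehat c_n$ and $c_n^o$ converge in probability to $c^\star$. Both criteria are uniformly strongly convex near $c^\star$ with probability tending to one. Their first-order inequalities, which also hold at the endpoint, then give

$$
|\widehat c_n-c_n^o|\le C\|\widehat F_n-F_n^o\|_\infty .
$$

If $n^{1/4}\theta_n\to0$, Theorem 4.2 makes this $o_p(n^{-1/2})$. This settles the case $\tau=0$.

In the other cases $\sqrt n\theta_n\to\infty$, so by (10) both estimators are interior with probability tending to one. Subtract their first-order conditions and use

$$
Q_{\widehat F_n}'(b)-Q_{F_n^o}'(b)=-2\int(\widehat F_n-F_n^o)\dot G_b\,d\nu .
$$

With Theorem 4.2, this gives

$$
\widehat c_n-c_n^o=\mathcal B_c(\widehat\vartheta_n-\vartheta_0)+o_p(n^{-1/2}+\delta_n^2).
$$

Now apply Theorem 3.4. If $\tau\in(0,\infty)$, then $\sqrt n\,\delta_n^2\to\tau^2$ and $J_n\to J$. If $\tau=\infty$, then $\sqrt n\,\delta_n^2\to\infty$, while $\delta_n^{-2}\mathcal B_{3/2}(\widehat\vartheta_n-\vartheta_0)$ is bounded away from zero in probability. For fixed $c>3/2$, we have $\delta_n\sim1/\log n$ and $J_n\to\Sigma$. Also $c_n^o-c^\star=O_p(n^{-1/2})$, by (8) and strong convexity. ∎

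## Appendix B. Logical dependencies among the main results

| Result | Direct inputs |
|---|---|
| Theorem 3.2, Proposition 3.3 | Lemmas 2.1 and 3.1 |
| Theorem 3.4 | Lemma 2.1; proof of Theorem 3.2 |
| Corollary 4.1 | Theorem 3.2; Proposition 3.3 |
| Theorem 4.2 | Lemma 2.1; Theorem 3.4 |
| Theorem 4.4 | Corollary 4.1; Theorem 4.2; Lemma 4.3 |
| Theorem 4.5 | Theorems 3.4 and 4.2; Lemma 4.3; inequality (10) |
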